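# Independent coins represent every model that contains independence and has a rational maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models for finitely many finite-valued variables that are strictly positive on a fixed set of possible outcomes and contain all product distributions conditioned on that set. We prove that such a model has a rational maximum likelihood estimator if and only if it is generated by independent coins with free biases, each outcome being one conjunction of coin results. No graph or symmetry is assumed, so the result covers context-specific independencies and tables with structural zeros. The coins need not admit an order of tossing: we give an example, defined by independencies among events, which is not a staged tree model. For log-linear models with all main effects, the coins can always be ordered, and a greedy algorithm decides rationality in time polynomial in the size of the design matrix.

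*Keywords:* Independence models; Perfect map; Maximum likelihood; Structural zeros; Staged trees; Subcube partitions

## 1. Introduction

An acyclic directed graph (DAG) serves two purposes in probabilistic reasoning [14]. It displays conditional independencies, and it splits a joint probability into free parameters that are estimated by ratios of counts.

Baioletti, Busanello and Vantaggi [1] characterized the graphoids that have a DAG as a perfect map. Their condition asks for a suitable ordering of the variables, which they find by backtracking. Many models have no perfect map, however. Moreover, independencies that hold in a single context and logical constraints among the variables cannot be written as independence triples at all.

We ask what should replace the DAG in this wider setting if estimation is to remain a rational function of the counts. Huh [11] and Duarte, Marigliano and Sturmfels [6] determined the algebraic shape of every rational estimator (see also [12]). Their description uses discriminants and does not give a mechanism that generates the data. Staged trees [16] provide a large class of examples [6]. Combinatorial characterizations are known for particular classes, notably undirected graphical models [10] and two-way tables with structural zeros [5].

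Our main result (Theorem 3) applies to every model that contains independence, that is, all product distributions conditioned on the possible outcomes. Such a model has a rational estimator exactly when its outcomes are the cells of a partition of a Boolean cube into subcubes, and its parameters are the biases of the coordinates. We call this representation a *coin map*.

We then return to the role of orderings. In general none exists (Example 2). For log-linear models every coin map can be ordered (Theorem 4). This leads to a test of rationality, without backtracking, for log-linear models with all main effects, in any dimension and with any pattern of structural zeros (Theorem 5).

Section 2 collects the facts we need about estimators, and Section 3 introduces coin maps. The characterization is proved in Section 4. Section 5 deals with orderings and perfect maps, and Section 6 with the algorithm. Earlier work is discussed in Section 7.

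## 2. Models and estimators

Let $S=\{1,\dots,n\}$, and let the variable $Y_i$ take values in a finite set $\Omega_i$. Put $\Omega_T=\prod_{i\in T}\Omega_i$ and $\Omega=\Omega_S$. We fix a nonempty set $Z\subseteq\Omega$ of possible *outcomes*. The other points of $\Omega$ are structural zeros.

An *event* is a nonempty subset $E$ of $Z$, and $1_E$ is its indicator vector. For a vector $u$ we write $u(E)=\sum_{x\in E}u_x$, and $D_u$ is the diagonal matrix with diagonal $u$. A *model* is any nonempty set $M$ of strictly positive probabilities on $Z$.

**Definition 1.** A model *contains independence* if, for all positive vectors $t_i\in\mathbb R^{\Omega_i}$, it contains the probability proportional to $\big(\prod_i t_i(x_i)\big)_{x\in Z}$.

There are two main classes of examples.

- If $Z=\Omega$, we may impose any constraints that hold when the variables are mutually independent. These include conditional independencies and context-specific independencies.
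- Let $U\subseteq\mathbb R^Z$ be a linear space containing the constants. The *log-linear model* $M(U)$ consists of the probabilities $q$ with $\log q\in U$. It contains independence if and only if $U$ contains all *main effects*, that is, all functions of a single variable.

### 2.1. Rational estimators

**Definition 2.** A model $M$ has a *rational estimator* if, for every positive $u\in\mathbb R^Z$, the log-likelihood $\sum_xu_x\log q_x$ has a unique maximizer $q=\Phi(u)$ in $M$, and the coordinates of $\Phi$ are rational functions of $u$.

By Gibbs' inequality, $\Phi(p)=p$ for $p\in M$. Hence $M$ is the image of $\Phi$.

Call a vector *normalized* if it is nonnegative and its largest entry is 1. A *Horn map* is a map on positive vectors of the form

$$\Phi_x(u)=\lambda_x\prod_j\langle \ell_j,u\rangle^{w_j\ell_j(x)},\qquad\text{with}\quad \sum_jw_j\ell_j=0\quad\text{and}\quad\sum_x\Phi_x(u)\equiv1. \tag{1}$$

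Here $\lambda_x>0$, the $\ell_j$ are distinct normalized vectors, and the $w_j\ell_j$ are nonzero integer vectors.

**Theorem 1** ([11]; [6, Theorem 1 and Lemma 3]). *Every rational estimator is a Horn map. Conversely, every Horn map is the estimator of its image.*

In [6] the vectors $w_j\ell_j$ are the rows of a minimal Horn matrix. Each such row has entries of one sign, since otherwise some $\Phi_x$ would have a zero or a pole at a positive vector. By unique factorization, $\Phi$ determines the $\ell_j$ and the $w_j$.

### 2.2. Three identities

The Jacobian matrix of $\log\Phi$ is

$$H(u)=\sum_jw_j\frac{\ell_j\ell_j^{\top}}{\langle\ell_j,u\rangle}.$$

**Lemma 1.** *Let $\Phi$ be a Horn map, $u$ a positive vector and $p=\Phi(u)$. Then:*

(a) $H(u)p=0$;

(b) $H(u)D_pH(u)=\sum_jw_j\dfrac{\langle\ell_j,p\rangle}{\langle\ell_j,u\rangle^2}\,\ell_j\ell_j^{\top}$;

(c) $\Phi(u+tp)=p$ *for all $t\ge0$.*

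*In particular, $H(u)D_uH(u)=H(u)$ whenever $u$ is proportional to $\Phi(u)$.*

**Proof.** Differentiating $\sum_x\Phi_x=1$ gives (a), and differentiating (a) gives (b). By (a), $\Phi$ is constant along solutions of the differential equation $\dot u=\Phi(u)$. The solution starting at $u$ is therefore $u+tp$. This proves (c) for small $t$, and then for all $t\geq0$ by rationality. The last claim is a special case of (b). □

## 3. Coins and maps

A *subcube* of $\{0,1\}^d$ is a set obtained by fixing the values of some coordinates.

**Definition 3.** A *coin system* on $Z$ is a partition of $\{0,1\}^d$ into subcubes $C_x$, one for each $x\in Z$, in which every coordinate is fixed by some $C_x$.

We call the coordinates $\xi_1,\dots,\xi_d$ *coins*. Let $P_s$ be the set of outcomes whose subcube fixes $\xi_s=1$, and $Q_s$ the set of those whose subcube fixes $\xi_s=0$. The outcomes in $N_s=P_s\cup Q_s$ are said to *read* coin $s$. If the coins are independent and $\xi_s=1$ has probability $\theta_s$, then $x$ has probability

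$$q_\theta(x)=\prod_{s:\,x\in P_s}\theta_s\prod_{s:\,x\in Q_s}(1-\theta_s). \tag{2}$$

The system is a *coin map* for $M$ if $M=\{q_\theta:\theta\in(0,1)^d\}$.

Put $r_s(\xi)=1$ if the subcube containing $\xi$ fixes coordinate $s$, and $r_s(\xi)=0$ otherwise. When $r_s(\xi)=0$, flipping $\xi_s$ does not leave the subcube. So $r_s$ does not depend on $\xi_s$. It follows that $P_s$ and $Q_s$ are both nonempty and that

$$q_\theta(P_s)=\theta_s\,n_s(\theta), \tag{3}$$

where $n_s(\theta)=q_\theta(N_s)$ is a polynomial not involving $\theta_s$.

**Proposition 1.** *A model with a coin map has dimension $d$ and has the rational estimator $\Phi(u)=q_{\hat\theta}$, where $\hat\theta_s=u(P_s)/u(N_s)$.*

**Proof.** By (3), the map $\theta\mapsto q_\theta$ has a smooth left inverse, which gives the dimension. Moreover,

$$\sum_xu_x\log q_\theta(x)=\sum_s\big[u(P_s)\log\theta_s+u(Q_s)\log(1-\theta_s)\big], \tag{4}$$

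and the right side has its unique maximum at $\hat\theta$. □

**Definition 4.** The *graph* of a coin system has an arc $s\to t$ whenever $r_t$ depends on $\xi_s$. The system is *acyclic* if this graph is a DAG.

In an acyclic system the coins can be taken in a fixed order, with the earlier results deciding whether the next coin is read.

**Example 1.** Let $Z=\Omega$, and let $M(G)$ be the set of positive probabilities that factorize according to a DAG $G$. For each variable $Y_i$ and each configuration of its parents, take $|\Omega_i|-1$ coins. When that configuration occurs, read these coins in turn until one shows 1. Its position, or the absence of a 1, gives the value of $Y_i$. This is an acyclic coin map for $M(G)$.

## 4. Existence of a coin map

### 4.1. Sufficient condition

In this subsection $Z$ may be any finite set. An *event formula* is a Horn map in which every $\ell_j$ is an indicator:

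$$\Phi_x(u)=\lambda_x\prod_{E\ni x}u(E)^{w(E)}. \tag{5}$$

Its *exponent* $w$ is an integer function on events. Let $\delta_E$ be the function equal to 1 at $E$ and to 0 at every other event. The estimator of Proposition 1 is an event formula with $\lambda_x=1$ and

$$w=\sum_{s=1}^d(\delta_{P_s}+\delta_{Q_s}-\delta_{P_s\cup Q_s}). \tag{6}$$

The next lemma shows that a term of this kind can be removed from every nonconstant event formula.

**Lemma 2.** *Let $w$ be the exponent of an event formula. Then $\sum_Ew(E)\ge0$. If $w\neq0$, there are disjoint events $P,Q$ such that $w-\delta_P-\delta_Q+\delta_{P\cup Q}$ is again the exponent of an event formula.*

**Proof.** We may assume $w\ne0$. To each event with $w(E)\neq0$ attach the rational function $u(E)/\Phi(u)(E)$. Let $\tau_1,\dots,\tau_m$ be the distinct functions obtained, and let $\mathcal K_k$ be the class of events with function $\tau_k$. Then $H=\sum_kH_k$, where

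$$H_k(u)=\sum_{E\in\mathcal K_k}w(E)\frac{1_E1_E^{\top}}{u(E)}.$$

Choose a positive $u$ at which $\tau_1,\dots,\tau_m$ take distinct values. Such vectors are dense. Put $p=\Phi(u)$. For $E\in\mathcal K_k$ we have $(u+tp)(E)=(\tau_k+t)\,p(E)$. By Lemma 1(c), parts (a) and (b) of that lemma at the point $u+tp$ become

$$\sum_k\frac{H_k(p)\,p}{\tau_k+t}=0,\qquad \Big(\sum_k\frac{H_k(p)}{\tau_k+t}\Big)D_p\Big(\sum_k\frac{H_k(p)}{\tau_k+t}\Big)=\sum_k\frac{H_k(p)}{(\tau_k+t)^2}.$$

These are identities between rational functions of $t$. Comparing the poles of highest order at $t=-\tau_k$ gives

$$H_k(p)\,p=0,\qquad H_k(p)D_pH_k(p)=H_k(p). \tag{7}$$

By the second equation, $H_k(p)$ is positive semidefinite, and so is $H_k(u)=H_k(p)/\tau_k$. By continuity, $H_k(u)$ is positive semidefinite for every positive $u$. In particular,

$$\sum_Ew(E)=\operatorname{tr}\big(H(u)D_u\big)\ge0.$$

The first equation in (7) says that $\sum_{E\in\mathcal K_1}w(E)1_E=0$. Hence some $N\in\mathcal K_1$ has $w(N)<0$. Fix $x\in N$, and let $u$ be equal to $\varepsilon$ on $N$ and to 1 elsewhere. As $\varepsilon\to0$,

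$$0\le H_1(u)_{xx}=\frac1\varepsilon\sum_{E\in\mathcal K_1,\ x\in E\subseteq N}\frac{w(E)}{|E|}+O(1).$$

The term $E=N$ is negative, so $\mathcal K_1$ contains an event $P\subsetneq N$. Put $Q=N\setminus P$. The identity $u(E)=\tau_1(u)\,\Phi(u)(E)$ holds for $E=N$ and $E=P$, and by subtraction for $E=Q$.

Define $\Phi'_x$ by multiplying $\Phi_x$ by $u(N)/(2u(P))$ for $x\in P$, by $u(N)/(2u(Q))$ for $x\in Q$, and by 1 otherwise. Then

$$\Phi'(u)(P)=\Phi'(u)(Q)=\tfrac12\Phi(u)(N),$$

so the coordinates of $\Phi'$ still sum to 1. Thus $\Phi'$ is an event formula with the required exponent. □

**Theorem 2.** *A model on a finite set has a coin map if and only if its estimator is an event formula with $\lambda_x=1$ for all $x$.*

**Proof.** ($\Rightarrow$) This is Proposition 1.

($\Leftarrow$) Apply Lemma 2 repeatedly. Each step lowers $\sum_Ew(E)$ by one, and this sum never becomes negative. The process therefore ends, and it can end only at the zero exponent. So the original $w$ has the form (6), with $P_s$ and $Q_s$ disjoint events.

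Define $q_\theta$ by (2) from these events, and put $F(\theta)=\sum_xq_\theta(x)$. Since $\lambda_x=1$, we have $\Phi(u)=q_{\hat\theta}$, where $\hat\theta$ maximizes (4). Given $\theta\in(0,1)^d$, take $u=q_\theta/F(\theta)$. Then

$$\sum_xu_x\log u_x+\log F(\theta)=\sum_xu_x\log q_\theta(x)\le\sum_xu_x\log\Phi_x(u)\le\sum_xu_x\log u_x,$$

the last step being Gibbs' inequality. Thus $F\le1$ on $(0,1)^d$, with equality at the interior point $\hat\theta$. The polynomial $F$ is affine in each variable. Moving one variable at a time away from $\hat\theta$ shows that $F\equiv1$.

Let $C_x$ be the subcube that fixes $\xi_s=1$ when $x\in P_s$ and $\xi_s=0$ when $x\in Q_s$. For $\xi\in\{0,1\}^d$, the value $F(\xi)=1$ is the number of these subcubes that contain $\xi$. So they form a coin system. By Proposition 1 its model has the estimator $\Phi$, and therefore equals the image of $\Phi$, which is $M$. □

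### 4.2. A necessary and sufficient condition

We now show that a rational estimator must be an event formula when the model contains independence.

For $T\subseteq S$ and a normalized vector $f\in\mathbb R^{\Omega_T}$, define a polynomial and a matrix of rational functions by

$$f[t]=\sum_{y\in\Omega_T}f(y)\prod_{i\in T}t_i(y_i),\qquad K_f=\frac{ff^{\top}}{f[t]}.$$

The polynomial $f[t]$ is homogeneous of degree one in each block of variables $t_i$, $i\in T$. Its irreducible factors over $\mathbb R$ are therefore homogeneous in each block and involve disjoint sets of blocks. Accordingly, $f$ is a tensor product of normalized vectors $g$ with $g[t]$ irreducible. We call these the *factors* of $f$. Note that $K_{g\otimes h}=K_g\otimes K_h$.

The *order along $g$* of a rational function is the exponent of $g[t]$ in its factorization.

**Lemma 3.** *If $f_1,\dots,f_k\in\mathbb R^{\Omega_T}$ are distinct and normalized, then $K_{f_1},\dots,K_{f_k}$ are linearly independent over $\mathbb R$.*

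**Proof.** We use induction on $|T|$. For $T=\emptyset$ there is only one normalized vector. Otherwise, consider a nonempty sum $\sum_jc_jK_{f_j}$ with all $c_j\neq0$, and let $g$ be a factor of one of the $f_j$. Collecting the terms with $f_j=g\otimes h_j$ gives

$$\sum_jc_jK_{f_j}=K_g\otimes B+R,\qquad B=\sum_{j:\,f_j=g\otimes h_j}c_jK_{h_j}. \tag{8}$$

All entries of $R$ have order at least 0 along $g$. By induction $B\ne0$, and $B$ does not involve the variables of $g[t]$. So some entry of (8) has order $-1$, and the sum is not zero. □

**Theorem 3.** *Let $M$ be a model that contains independence. Then $M$ has a rational estimator if and only if it has a coin map.*

**Proof.** ($\Leftarrow$) This is Proposition 1.

($\Rightarrow$) By Theorem 1 the estimator has the form (1). Extend each $\ell_j$ by zero to $\Omega$, and put

$$H=\sum_jw_jK_{\ell_j},\qquad D=\operatorname{diag}\Big(\prod_it_i(x_i)\Big)_{x\in\Omega}.$$

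For positive $t$, the vector $u=(\prod_it_i(x_i))_{x\in Z}$ is proportional to an element of $M$, and hence to $\Phi(u)$. The rows and columns of $H$ outside $Z$ vanish. So Lemma 1 gives $HDH=H$ as an identity of rational functions of $t$.

Let $g$ be a factor of some $\ell_j$. Write $H=K_g\otimes B+R$ as in (8), with $B\ne0$ by Lemma 3. Let $g^2$ be the entrywise square of $g$, and let $D'$ be the analogue of $D$ for the blocks not involved in $g$. Then

$$(K_g\otimes B)\,D\,(K_g\otimes B)=\frac{g^2[t]}{(g[t])^2}\;gg^{\top}\otimes BD'B. \tag{9}$$

Every other term in the equation $HDH=H$ has order at least $-1$ along $g$. The same must therefore be true of (9).

At a positive $t$ where $B$ does not vanish, $B$ is real symmetric and $D'$ is positive definite. Hence $BD'B\ne0$. This matrix does not involve the variables of $g[t]$, so $g[t]$ divides $g^2[t]$. The two polynomials have the same degree, so $g^2$ is a scalar multiple of $g$. As $g$ is normalized, it is an indicator vector.

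Thus every $\ell_j$ is a tensor product of indicators, and $\Phi$ is an event formula.

Finally, fix $x\in Z$. Since $M$ contains independence, it contains probabilities $p$ with $p_x\to1$. For these, $\Phi_x(p)=p_x\to1$, while (5) gives $\Phi_x(p)\to\lambda_x$. So $\lambda_x=1$, and Theorem 2 applies. □

**Corollary 1.** *For given $\Omega$ and $Z$, only finitely many models contain independence and have a rational estimator. Each is diffeomorphic to an open cube and has conjugate priors whose marginal likelihood is a product of ratios of Beta functions.*

**Proof.** By Proposition 1, $d\le|Z|-1$, which leaves finitely many coin systems. The map $\theta\mapsto q_\theta$ is a diffeomorphism onto the model by (3). By (4), independent Beta priors on the $\theta_s$ have the stated property. □

**Remark 1.** In Theorem 3 it would not suffice to assume that the closure of $M$ contains all point masses. On four outcomes, put

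$$a=u_2+u_3+u_4,\quad b=u_1+u_2,\quad c=u_1+u_3,\quad f=2u_2+u_4,\quad g=2u_3+u_4,\quad h=2b+g,$$

$$\Phi=\Big(\frac{4bc}{h^2},\ \frac{bf^2}{ah^2},\ \frac{cg^2}{ah^2},\ \frac{fg}{ah}\Big).$$

The relations $2a=f+g$ and $h=2b+g=2c+f$ show that the coordinates sum to 1, so $\Phi$ is a Horn map. Each $\Phi_x$ tends to 1 as $u$ tends to the point mass at $x$. But $\Phi$ is not an event formula, so its image has no coin map.

## 5. Existence of an ordering

### 5.1. An independence model with no ordering

A *staged tree* [16,6] is a rooted tree whose leaves are the outcomes and whose inner vertices have at least two children. The inner vertices are grouped into stages, and the vertices of a stage share one free vector of transition probabilities. An acyclic coin system gives a staged tree. A general staged tree may also use different orders on different branches. Even this freedom is not enough for Theorem 3.

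**Example 2.** Let $Y_0,\dots,Y_3$ be binary, with $Z=\Omega$. Divide the values of $(Y_1,Y_2,Y_3)$ into the five blocks

$$000,\qquad111,\qquad01*,\qquad*01,\qquad1{*}0,$$

where $*$ stands for either value. Let $M$ be defined by two conditions:

(i) $Y_1,Y_2,Y_3$ are mutually independent given $Y_0=0$;

(ii) each of the five block events is independent of $Y_0$.

This model contains independence. It has a coin map with coins $\xi_0,\dots,\xi_3,\eta_1,\eta_2,\eta_3$, defined as follows. Put $Y_0=\xi_0$. If $\xi_0=0$, put $Y_i=\xi_i$. If $\xi_0=1$, take the block containing $(\xi_1,\xi_2,\xi_3)$ and replace a star in position $i$ by $\eta_i$. Each outcome corresponds to a subcube, and the seven biases are exactly the parameters left free by (i) and (ii).

Suppose that $M$ were a staged tree model. No stage could occur twice on a path. Otherwise some path would take two different transitions of one stage, and its leaf would always have probability at most $1/4$. So each stage defines an event $N$, partitioned into parts $P$ according to the transition taken. By [6, Proposition 11], the estimator is an event formula whose exponent $w$ is the sum over the stages of $\sum_P\delta_P-\delta_N$.

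For an event $W$, the number $-\sum_{E\supseteq W}w(E)$ then counts the stages for which $W$ lies in $N$ but in no single part. If $|W|\ge2$, the stage of the last common ancestor of $W$ is counted, so this number is positive.

By (6), the same number counts the coins that are read by every outcome in $W$ and are not constant on $W$. For $W=\{Y_0=1\}$ there is no such coin. Hence $M$ is not a staged tree model.

### 5.2. Log-linear models

**Theorem 4.** *Every coin map of a log-linear model on a finite set is acyclic.*

**Proof.** Let the model be $M(U)$. By Proposition 1, $\dim U=d+1$. The functions $\log\theta_s$ and $\log(1-\theta_s)$ are linearly independent, and $\log q_\theta\in U$ for all $\theta$. So (2) shows that all $1_{P_s}$ and $1_{Q_s}$ lie in $U$. Put

$$\sigma_s(\theta_s)=1_{P_s}-\theta_s1_{N_s},\qquad\langle f,g\rangle_\theta=\sum_xq_\theta(x)f(x)g(x).$$

We have $\theta_s(1-\theta_s)\,\partial q_\theta(x)/\partial\theta_s=\sigma_s(x)\,q_\theta(x)$. Differentiating $\sum_xq_\theta(x)=1$ and using (3), we get

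$$\langle1,\sigma_s\rangle_\theta=0,\qquad\langle\sigma_s,\sigma_t\rangle_\theta=0\ \ (s\ne t),\qquad\langle\sigma_s,\sigma_s\rangle_\theta=\theta_s(1-\theta_s)\,n_s(\theta). \tag{10}$$

These polynomial identities also hold for complex $\theta$. They show that $1,\sigma_1(\frac12),\dots,\sigma_d(\frac12)$ is a basis of $U$. Write

$$1_{N_t}=b_t+\sum_sc_{ts}\,\sigma_s(\tfrac12),\qquad C=(c_{ts}). \tag{11}$$

In this basis, the family $1,\sigma_1(\theta_1),\dots,\sigma_d(\theta_d)$ has determinant

$$\Delta(\theta)=\det\big(I-\operatorname{diag}(\theta_t-\tfrac12)\,C\big).$$

We claim that $\Delta$ is constant. Otherwise let $\varphi$ be an irreducible factor of $\Delta$ over $\mathbb C$. Let $L$ be the set of indices $s$ such that $\varphi$ divides $n_s$. By (3), $\varphi$ does not involve $\theta_s$ for $s\in L$. Let $L'$ be the set of indices $s$ such that $\varphi$ divides $\theta_s(1-\theta_s)$. It has at most one element and is disjoint from $L$.

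At every zero of $\varphi$ there is a nontrivial relation $a_0+\sum_sa_s\sigma_s(\theta_s)=0$. Pairing it with $1$ and with $\sigma_s$ gives $a_0=0$ and $a_s\theta_s(1-\theta_s)n_s(\theta)=0$. At a generic zero of $\varphi$, the relation therefore involves only indices in $L\cup L'$. Linear dependence is a closed condition, so the family $\{\sigma_s(\theta_s):s\in L\cup L'\}$ is dependent at every zero of $\varphi$.

Choose a zero of $\varphi$ with $\theta_s=\frac12$ for all $s\in L$. Under the probability $q_{(1/2,\dots,1/2)}$, the vectors $\sigma_s(\frac12)$, $s\in L$, are nonzero, orthogonal and of mean zero. The remaining vector, if there is one, is $\sigma_s(0)=1_{P_s}$ or $\sigma_s(1)=-1_{Q_s}$, and its mean is not zero. The family is therefore independent. This contradiction proves the claim.

Up to sign, the principal minors of $C$ are the nonconstant coefficients of $\Delta$ in the variables $\theta_t-\frac12$. So they all vanish. The directed graph of the nonzero entries of $C$ then has no cycle, because a shortest cycle would give a nonzero principal minor. Order the coins so that $c_{ts}\ne0$ only if $s<t$. On the cube, (11) reads

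$$r_t(\xi)=b_t+\sum_{s<t}c_{ts}\,(\xi_s-\tfrac12)\,r_s(\xi).$$

By induction, $r_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. □

By Theorems 3 and 4, a log-linear model with all main effects has a rational estimator if and only if it is a staged tree model. This covers every $0/1$ design matrix with distinct columns and with the constants in its row space: take its columns as $Z$.

### 5.3. Perfect maps

In the setting of [1], Theorem 3 leads back to DAGs. Let $Z=\Omega$ with all $|\Omega_i|\ge2$. For a set $J$ of triples $(A,B,C)$, let $M(J)$ consist of the positive probabilities under which $Y_A$ and $Y_B$ are independent given $Y_C$ for each triple.

**Corollary 2.** *The model $M(J)$ has a rational estimator if and only if $M(J)=M(G)$ for some DAG $G$. If $J$ is the set of all triples satisfied by some positive probability on $\Omega$, this holds if and only if $J$ has a perfect map.*

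**Proof.** Example 1 gives one direction of the first claim. For the other, let $p$ be a positive product distribution. By Lemma 1, $\Pi=H(p)D_p$ is an orthogonal projection in $L^2(p)$. The derivative of $\Phi$ at $p$ sends $pf$ to $p\,\Pi f$.

Let $V_T$ be spanned by the products $\prod_{i\in T}f_i(x_i)$ of functions with mean zero. These spaces decompose $L^2(p)$ orthogonally. Let $\mathbb E_T$ denote conditional expectation given $Y_T$. Call $T$ *cut* if, for some triple in $J$, it is contained in $A\cup B\cup C$ and meets both $A$ and $B$.

If $T\ne\emptyset$ is not cut and $f$ is one of the products spanning $V_T$, then $p(1+\varepsilon f)\in M(J)$ for small $\varepsilon$. Hence $\Pi f=f$. Conversely, if $f$ is in the range of $\Pi$, then $pf$ is the velocity at $p$ of a curve in $M(J)$. So $f$ has mean zero, and differentiating the independence constraints gives

$$(\mathbb E_{A\cup B\cup C}-\mathbb E_{A\cup C}-\mathbb E_{B\cup C}+\mathbb E_C)f=0.$$

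This says that $f$ has no component in any cut $V_T$. Thus $\Pi$ projects onto the sum of the $V_T$ with $T$ nonempty and not cut.

By Möbius inversion, $\Pi=\sum_Tv(T)\mathbb E_T$. The integers $v(T)$ do not depend on $p$, and $\sum_{T\ni i}v(T)=1$ for every $i$. Now $\mathbb E_T$ is the sum of the matrices $K_{1_E}D_p$ over the events $E=\{Y_T=y\}$. By Lemma 3, $w$ equals $v(T)$ on these events and vanishes on all others.

Restrict (6) to the events containing a fixed outcome. This gives a sum of terms $\delta_E-\delta_{E'}$ with $E\subsetneq E'$. Combine terms until no cancellation remains. We obtain $v=\sum_k(\delta_{T_k}-\delta_{T'_k})$ with $T'_k\subsetneq T_k$, and each $i$ lies in exactly one of the sets $T_k\setminus T'_k$. Adding the elements of these sets one at a time yields a directed graph $G$ with

$$\Phi_x(u)=\prod_iu(x_i\mid x_{pa(i)}).$$

Suppose that $G$ has a cycle. Let $u$ tend to the uniform distribution on two outcomes that differ exactly in the coordinates of the cycle. At both outcomes every factor tends to 1, which contradicts $\sum_x\Phi_x=1$. So $G$ is a DAG, and the image of $\Phi$ is $M(G)$.

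The second claim follows because the triples that hold throughout $M(G)$ are exactly the d-separations of $G$ [13,14]. □

## 6. An algorithm for log-linear models

Let $U$ be the row space of a design matrix with columns $a_x$, $x\in Z$. The algorithm removes the last coin, one step at a time.

**Definition 5.** A *merge* consists of disjoint events $P,Q$ with $1_P,1_Q\in U$, and a bijection $x\mapsto x'$ from $P$ to $Q$ such that $a_x-a_{x'}$ does not depend on $x$. Its result is

$$Z'=Z\setminus Q,\qquad U'=\{f|_{Z'}:\ f\in U,\ f(x)=f(x')\text{ for all }x\in P\}.$$

**Lemma 4.** *If $M(U')$ has an acyclic coin map, so has $M(U)$. If $M(U)$ has a coin map, so has $M(U')$.*

**Proof.** Given a positive probability $q'$ on $Z'$ and $\theta\in(0,1)$, define $q$ on $Z$ by

$$q_x=\theta q'_x,\qquad q_{x'}=(1-\theta)q'_x\qquad(x\in P),$$

and by $q=q'$ elsewhere. Every $q\in M(U)$ arises uniquely in this way, because $q_x/q_{x'}$ is constant on $P$. Since $1_P,1_Q\in U$, we have $q\in M(U)$ if and only if $q'\in M(U')$. The first claim follows by appending a coin that is read when the outcome in $Z'$ belongs to $P$.

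For the second claim, put $u'_x=u_x+u_{x'}$ on $P$ and $u'=u$ on the rest of $Z'$. The log-likelihood of $q$ is that of $q'$ for the data $u'$, plus $u(P)\log\theta+u(Q)\log(1-\theta)$. Hence $M(U')$ has a unique maximizer $\Phi'(u')$. Keep $u'$ fixed and let $u$ tend to zero on $Q$, so that $\hat\theta\to1$. By (5),

$$\Phi'_x(u')=\prod_{E\ni x}u'(E\setminus Q)^{w(E)}\qquad(x\in Z').$$

This is an event formula with $\lambda_x=1$, so Theorem 2 applies. □

**Algorithm 1: Coin map of a log-linear model**

```
function REDUCE(Z, U)
    L ← empty list
    while |Z| > 1 do
        compute a design matrix (a_x) for U
        if two columns coincide then return ⊥
        for all distinct y, z ∈ Z do
            R ← {(x, x') : a_x − a_x' = a_y − a_z}
            P ← first components of R;  Q ← second components of R
            if P ∩ Q = ∅ and 1_P, 1_Q ∈ U then select R and exit the for loop
        end for
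        if no R was selected in this pass then return ⊥
        append R to L;  (Z, U) ← result of the merge R
    end while
    return L in reverse order
end function
```

**Theorem 5.** *Let $M(U)$ be a log-linear model with all main effects on any $Z\subseteq\Omega$, given by a design matrix with rational entries. If $M(U)$ has a rational estimator, REDUCE returns a list of merges that defines an acyclic coin map, whatever choices it makes. Otherwise it returns $\bot$. Its running time is polynomial in the size of the matrix.*

**Proof.** Suppose that the function reaches a single outcome. Undoing the merges gives an acyclic coin map by Lemma 4, and hence a rational estimator.

Conversely, suppose that the estimator is rational. By Theorem 3 and Lemma 4, every model met during the run has a coin map. By Theorem 4 this map is acyclic. We show that a merge is found whenever $|Z|>1$.

The space $U$ is spanned by the constants and the vectors $1_{P_s},1_{Q_s}$. These separate the outcomes, so the columns are distinct. Let coin $d$ be last in the ordering. No $r_t$ depends on $\xi_d$. So flipping $\xi_d$ carries each $C_x$ with $x\in P_d$ onto a subcube $C_{x'}$ with $x'\in Q_d$, and this correspondence is a bijection. For each spanning vector $f$, the difference $f(x)-f(x')$ does not depend on $x$. We thus have a merge.

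Any pair of outcomes with this difference of columns has its first component in $P_d$, because $1_{P_d}$ differs by 1 on the pair. Hence this merge is one of the sets $R$ tested by the function.

There are fewer than $|Z|$ passes, each testing fewer than $|Z|^2$ sets. The current space always consists of the vectors of the original $U$ that are constant on the groups merged so far. So each test is linear algebra on data of polynomial size. □

**Example 3.** Take three binary variables, and let $U$ be spanned by the main effects.

If $110$ and $111$ are impossible, the events $\{Y_3=1\}$ and $\{Y_3=0\}$ can be merged. The result is the unrestricted model on three outcomes, and two further merges finish the reduction. The estimator is rational.

If only $111$ is impossible, the only proper events with indicator in $U$ are $\{Y_i=0\}$ and $\{Y_i=1\}$. Any two of these that are disjoint have sizes 4 and 3. There is no merge, so the estimator is not rational.

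## 7. Related works and conclusions

The closest earlier work is [6], which builds on [11]. Theorem 1, the rationality of staged trees, and the existence of rational models that are not staged trees all come from those papers. Theorem 3 replaces their discriminantal description by a finite combinatorial one, for the models that contain independence. One-dimensional models have been studied in a different way in [3].

For log-linear models, Geiger, Meek and Sturmfels [10] proved that an undirected graphical model has a rational estimator exactly when it is decomposable. Closed forms for incomplete multiway tables have been sought at least since [7]. Coons and Sullivant [5] settled the two-way case, and Coons, Langer and Ruddy [4] gave a sufficient condition in higher dimension and related it to staged trees. Theorems 4 and 5 give a necessary and sufficient condition in every dimension, with arbitrary interactions and structural zeros, provided the main effects are present. The function REDUCE is analogous to the elimination tests for chordal graphs and acyclic hypergraphs [18].

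Several ingredients have earlier sources. Generating outcomes from independent choices with exclusive explanations goes back at least to Poole [15]. Subcube partitions, including the five-block partition of Example 2, are well known in combinatorics [8]. The same pattern underlies the classical process without causal order discussed in [2]. The division into classes in Lemma 2 resembles the structure theory of dual defective toric varieties [9], although our proof does not use it. The last step of Corollary 2 parallels the description of the integer vectors that encode DAGs in [17].

In [1], the existence of a representation is expressed through an ordering. For models that contain independence, we have shown that rational estimation is equivalent to a representation by independent coins. An ordering is forced for ordinary triples and for log-linear models, but not in general.

Two questions remain open here. Example 2 uses independence between events, and we do not know whether an example without a tree can be defined by context-specific independencies among the variables alone. Also, REDUCE is polynomial in the size of the table, which may be exponential in $n$. It would be useful to run it on a compact description of the model, as [1] does with the fast closure.

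## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Acyclic directed graphs representing independence models, International Journal of Approximate Reasoning 52 (2011) 2–18.

[2] Ä. Baumeler, S. Wolf, The space of logically consistent classical processes without causal order, New Journal of Physics 18 (2016) 013036.

[3] A. Bik, O. Marigliano, Classifying one-dimensional discrete models with maximum likelihood degree one, arXiv:2205.09547.

[4] J.I. Coons, C. Langer, M. Ruddy, Classical iterative proportional scaling of log-linear models with rational maximum likelihood estimator, International Journal of Approximate Reasoning 164 (2024) 109043.

[5] J.I. Coons, S. Sullivant, Quasi-independence models with rational maximum likelihood estimator, Journal of Symbolic Computation 104 (2021) 917–941.

[6] E. Duarte, O. Marigliano, B. Sturmfels, Discrete statistical models with rational maximum likelihood estimator, Bernoulli 27 (2021) 135–154. Numbering as in arXiv:1903.06110.

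[7] S.E. Fienberg, The analysis of incomplete multi-way contingency tables, Biometrics 28 (1972) 177–202.

[8] Y. Filmus, E.A. Hirsch, S. Kurz, A. Riazanov, A. Smal, M. Vinyals, Irreducible subcube partitions, Electronic Journal of Combinatorics 30 (2023).

[9] K. Furukawa, A. Ito, A combinatorial description of dual defects of toric varieties, Communications in Contemporary Mathematics 23 (2021).

[10] D. Geiger, C. Meek, B. Sturmfels, On the toric algebra of graphical models, Annals of Statistics 34 (2006) 1463–1492.

[11] J. Huh, Varieties with maximum likelihood degree one, Journal of Algebraic Statistics 5 (2014) 1–17.

[12] J. Huh, B. Sturmfels, Likelihood geometry, in: Combinatorial Algebraic Geometry, Lecture Notes in Mathematics 2108, Springer, 2014, pp. 63–117.

[13] C. Meek, Strong completeness and faithfulness in Bayesian networks, in: Proceedings of UAI'95, 1995, pp. 411–418.

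[14] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[15] D. Poole, Probabilistic Horn abduction and Bayesian networks, Artificial Intelligence 64 (1993) 81–129.

[16] J.Q. Smith, P.E. Anderson, Conditional independence and chain event graphs, Artificial Intelligence 172 (2008) 42–68.

[17] M. Studený, D. Haws, On polyhedral approximations of polytopes for learning Bayes nets, arXiv:1107.4708.

[18] R.E. Tarjan, M. Yannakakis, Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs, SIAM Journal on Computing 13 (1984) 566–579.
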